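# Winner-Take-All Computation with Imprecise Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two auxiliary neurons suffice to solve the winner-take-all (WTA) problem on $n$ inputs in a stochastic spiking neural network, provided that the synaptic weights are set almost exactly. We ask how many are needed when each synapse may be stronger than intended by an unknown factor between $1$ and $\rho$. Consider the simple networks of Lynch, Musco and Parter, with polylogarithmic convergence time and polynomial stability time. We show that the answer is $\Theta(\log\log n)$ for every fixed $1<\rho<2$, and $\Theta(\log n)$ for every fixed $\rho\ge 2$. The lower bound for $\rho\ge2$ needs no restriction on connectivity or weights. Below this threshold, a few spontaneously firing neurons can replace fine tuning by supplying noise that all competitors share.

## 1 Background and Introduction to Results

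Algorithmic work on neural networks usually lets the designer choose every weight exactly. Physical synapses do not offer this precision. Dependence on fine tuning is a familiar objection to models of persistent neural activity [KRKL02], and device variability is a central difficulty in neuromorphic hardware [ZSI23]. In this work we treat synaptic precision as a resource, and determine how many neurons it saves in a basic symmetry-breaking task.

### 1.1 Winner-Take-All in Spiking Neural Networks

A WTA network has $n$ inputs, $n$ matching outputs, and $\alpha$ auxiliary neurons. From any initial state, it has $t_c$ steps to single out one output whose input is firing. It must then hold this choice for $t_s$ steps.

Lynch, Musco and Parter [LMP17, LMP19] introduced the tradeoff between $\alpha$ and $t_c$ in stochastic spiking networks. They achieve $t_c=O(\log n)$ with two inhibitors, and faster convergence with more. They also show that one auxiliary neuron is not enough in a *simple* network, in which each output hears only from its own input, itself, and the auxiliary neurons.

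Su, Chang and Lynch [SCL19] study selection by firing rate. Most recently, the unrefereed report [Sen26] announces two lower bounds for networks with two auxiliary neurons: $\Omega(\log n)$ for symmetric networks with long stability time, and $\Omega((\log n/\log\log n)^{1/3})$ for simple networks. We know of no earlier bounds on the size of WTA networks that must tolerate errors in their weights.

### 1.2 The Fine-Tuning Problem

The two-inhibitor network of [LMP19] uses weights that are multiples of a large parameter $\gamma\ge4\ln(nt_s)$, so that a winner is held reliably. It breaks ties by making these weights cancel. When both inhibitors fire, a competing output has potential $3\gamma+2\gamma-\gamma-\gamma-3\gamma=0$, and so tosses a fair coin.

Suppose that the self-loops of two competing outputs are just $1\%$ too strong. Their potentials are then at least $0.02\gamma$, and with constant probability they stay tied for $\Omega((nt_s)^{0.08})$ steps. This leads to our question: *is fine tuning an accident of this construction, or does every small WTA network need it?*

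### 1.3 Our Contributions

Call a network *$\rho$-robust* if it remains correct when each weight is multiplied by its own arbitrary factor in $[1,\rho]$. Our results combine to give the following theorem. Throughout, $\log$ denotes $\log_2$.

**Theorem 1.1 (The Cost of Imprecision).** *Fix $\rho\ge1$ and $c\ge2$. For large $n$, the least number of auxiliary neurons in a simple $\rho$-robust WTA network with $t_c=\lceil\log^c n\rceil$, $t_s=n$ and failure probability $1/2$ satisfies:*

| Imprecision | Lower bound | Upper bound |
|---|---|---|
| $\rho=1$ (from [LMP19]) | $2$ | $2$ |
| $1<\rho<2$ | $(1-o(1))\log\log n$ | $\dfrac{\log\log n}{\log(1+1/\rho)}+O(1)$ |
| $\rho\ge2$ | $\log n-O(\log\log n)$ | $9\lceil\log n\rceil+2$ |

*The lower bound in the last row holds for all networks, simple or not.*

The required size thus jumps exponentially at $\rho=2$, which corresponds to relative errors of $\pm1/3$. The leading constants in the middle row differ by a factor less than $1.71$, and this factor tends to $1$ as $\rho\to1$.

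#### 1.3.1 Network Constructions and Runtime Bounds

For $\rho<2$ we use two inhibitors and $m$ excitatory *dither neurons*, which fire at random and project to all outputs (Theorem 3.2). Whatever the errors are, some pattern of dither spikes brings the outputs to a level at which exactly one has a good chance of firing.

Adding noise in front of a threshold is classical dithering [Rob62]. Our dither weights grow geometrically with ratio below $2$, an idea borrowed from error-tolerant analog-to-digital conversion [DDGV06].

For arbitrary $\rho$ we implement binary countdown arbitration [MW79] in a self-stabilizing way (Theorem 5.3).

#### 1.3.2 Lower Bounds

Our main contribution is the pair of lower bounds.

- For $\rho\ge2$, every robust network with $t_s\ge12t_c$ satisfies $n\le2^\alpha(1+16\alpha t_c)$ (Theorem 4.1).
- For every fixed $\rho>1$, a simple robust network with $t_s=n$ and $\alpha\le\log\log n$ needs time $\Omega(n^{c_1/2^\alpha})$, where $c_1>0$ depends only on $\rho$ (Theorem 4.2).

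So with any constant number of auxiliary neurons, a $1\%$ tolerance forces polynomial convergence time in simple networks. If inputs connect only to their own outputs, independent random errors already have this effect (Theorem 4.10).

Both bounds rest on a rigidity property: the outputs that a robust network can hold as winners are the same under every perturbation. We prove this using quasi-stationary distributions [DS65] and a continuity argument in the spirit of [Lam12]. The last step for $\rho\ge2$ is a peeling argument of the kind used for selective families in radio networks (see [CMS01]).

### 1.4 Road Map

Section 2 defines the model. Section 3 gives the construction for $\rho<2$, Section 4 proves the lower bounds, and Section 5 gives the construction for arbitrary $\rho$. Section 6 lists open questions.

## 2 Spiking Neural Network Model

### 2.1 Network Structure and Dynamics

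We use the basic model of [LMP19]. A *spiking neural network* (SNN) $\mathcal N$ has inputs $x_1,\dots,x_n$, outputs $y_1,\dots,y_n$, a set $A$ of $\alpha$ auxiliary neurons, real weights $w(u,v)$, and real biases $b(v)$. Each neuron is *excitatory*, with all outgoing weights nonnegative, or *inhibitory*, with all outgoing weights nonpositive. Inputs and outputs are excitatory, and inputs have no incoming synapses.

Write $u^t=1$ if $u$ fires at time $t$, and $u^t=0$ otherwise. The inputs are constant in time. Given the configuration at time $t$, each other neuron $v$ fires independently at time $t+1$ with probability $f(\mathrm{pot}(v,t+1))$, where
$$\mathrm{pot}(v,t+1)=\sum_u w(u,v)u^t-b(v),\qquad f(z)=\frac1{1+e^{-z}}.$$
A neuron whose potential has absolute value at least $\gamma$ follows the sign of that potential except with probability at most $e^{-\gamma}$.

We write $X\subseteq[n]$ for the indices of the firing inputs, $Y^t\subseteq[n]$ for those of the outputs firing at time $t$, and $A^t\subseteq A$ for the firing auxiliary neurons. An SNN is *simple* if $w(x_i,y_j)=w(y_i,y_j)=0$ for all $i\ne j$.

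### 2.2 The Robust Winner-Take-All Problem

**Definition 2.1 (Winner-Take-All [LMP19]).** An output $Y$ is *valid* for $X$ if $Y\subseteq X$ and $|Y|=\min(1,|X|)$. A network *solves* $\mathrm{WTA}(n,t_c,t_s,\delta)$ if the following holds for every $X$ and every initial configuration. With probability at least $1-\delta$, there is a $t\le t_c$ such that $Y^t$ is valid and $Y^t=\dots=Y^{t+t_s}$.

**Definition 2.2 (Robustness).** A *$\rho$-perturbation* of $\mathcal N$ has the same neurons and biases, and has weights $w'(u,v)=\theta(u,v)w(u,v)$ with each $\theta(u,v)\in[1,\rho]$. The factors do not change over time. We say that $\mathcal N$ solves a problem *$\rho$-robustly* if all its $\rho$-perturbations solve it.

## 3 A Dithered Solution for $\rho<2$

### 3.1 Network Definition

Fix $1\le\rho<2$, $n\ge2$, $1\le m\le n$ and $0<\delta\le1/2$. Set
$$\gamma=\ln\frac{6nt_s}{\delta},\qquad W=\frac{2\gamma}{2-\rho},\qquad \beta=1+\frac1\rho,\qquad \Delta=\frac{W}{\beta^m-1},\qquad w_j=\frac{\Delta\beta^{j-1}}{\rho}.$$
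These choices give
$$2W-\gamma=\rho W+\gamma,\qquad \sum_{j=1}^m w_j=W,\qquad \rho w_j-\sum_{l<j}w_l=\Delta. \tag{1}$$

**Definition 3.1 (Dithered WTA Network).** The simple SNN $\mathcal D_m$ has inhibitors $a_s,a_c$ and excitatory dither neurons $e_1,\dots,e_m$. Its nonzero weights, for all $i\in[n]$ and $j\in[m]$, are:

- $w(x_i,y_i)=w(y_i,y_i)=w(y_i,a_c)=W$;
- $w(e_j,y_i)=w_j$ and $w(a_c,y_i)=-2\rho W$;
- $w(y_i,a_s)=\gamma$ and $w(a_s,e_j)=-\gamma$.

Its biases are $b(y_i)=b(a_c)=2W-\gamma$ and $b(a_s)=b(e_j)=0$.

#### 3.1.1 Intuition Behind the Dithered Network

As in [LMP19], $a_s$ detects at least one firing output and $a_c$ detects at least two. Here $a_c$ silences all outputs, and $a_s$ silences the dither. When no output fires, $a_s$ fires only half the time, so random dither patterns reach the outputs. A pattern that is too strong causes a collision, which $a_c$ clears. A pattern of the right strength can start a single output, which then sustains itself and turns the dither off.

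**Theorem 3.2 (Dithered WTA).** *$\mathcal D_m$ has $m+2$ auxiliary neurons and solves $\mathrm{WTA}(n,t_c,t_s,\delta)$ $\rho$-robustly, with $t_c=O(2^me^{\Delta}\log(1/\delta))$. The implied constant is absolute.*

**Proof Roadmap.** Fix a $\rho$-perturbation, with weights $w'$. Section 3.2 describes single steps and proves stability. Section 3.3 finds a good dither pattern and shows that it can be reached from any configuration. Section 3.4 combines the bounds.

### 3.2 One-Step Lemmas and Stability

Let $Z^t=\{j:e_j^t=1\}$.

**Lemma 3.3 (One-Step Rules).** *Each of the following rules is enforced by a potential of absolute value at least $\gamma$.*

1. *$a_c^{t+1}=1$ if and only if $|Y^t|\ge2$.*
2. *If $Y^t\neq\emptyset$, then $a_s^{t+1}=1$.*
3. *If $a_s^t=1$, then $Z^{t+1}=\emptyset$.*
4. *If $a_c^t=1$, then $Y^{t+1}=\emptyset$.*
5. *If $a_c^t=0$ and $Z^t=\emptyset$, then $Y^{t+1}=Y^t\cap X$.*
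6. *$Y^{t+1}\subseteq X\cup Y^t$.*

*If $Y^t=\emptyset$, then $a_s^{t+1}$ is a fair coin. If $a_s^t=0$, then $Z^{t+1}$ is a uniformly random subset of $[m]$.*

*Proof.* By (1), two active synapses of nominal weight $W$ exceed the bias $2W-\gamma$ by at least $\gamma$. Active synapses of total nominal weight at most $W$ fall short of it by at least $\gamma$. This gives rules 1, 5 and 6.

If $a_c$ fires, each output has potential at most $3\rho W-2\rho W-(\rho W+\gamma)=-\gamma$, which gives rule 4. The other statements follow from $b(a_s)=b(e_j)=0$. ∎

There are at most $3n$ non-input neurons. So, from any configuration, the next step violates a rule with probability at most
$$3ne^{-\gamma}=\frac{\delta}{2t_s}. \tag{2}$$

For $X\ne\emptyset$, call a configuration *settled* if its output is valid and $a_s$ is the only firing auxiliary neuron. For $X=\emptyset$, call it settled if no output fires.

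**Lemma 3.4 (Stability).** *From a settled configuration, the output stays fixed for $t_s$ steps with probability at least $1-\delta/2$.*

*Proof.* If $X\ne\emptyset$, rules 1, 2, 3 and 5 reproduce the configuration. If $X=\emptyset$, rule 6 keeps the output empty. Apply (2) and a union bound. ∎

### 3.3 Convergence to WTA

**Lemma 3.5 (A Good Dither Pattern Exists).** *For every $X\ne\emptyset$ there is a set $Z^*\subseteq[m]$ with the following property. If $Y^t=\emptyset$, $a_c^t=0$ and $Z^t=Z^*$, then $|Y^{t+1}\cap X|=1$ with probability at least $e^{-\Delta-1}$.*

*Proof.* In such a configuration with dither pattern $Z$, output $i\in X$ has potential
$$u_i(Z)=w'(x_i,y_i)+\sum_{j\in Z}w'(e_j,y_i)-b(y_i).$$
Let $\Phi(Z)=\sum_{i\in X}e^{u_i(Z)}$. By (1), $\Phi(\emptyset)\le ne^{-\gamma}<1$ and $\Phi([m])\ge e^\gamma>1$.

List the subsets of $[m]$ in binary counting order, with element $1$ least significant. Each successive subset adds some $j$ and removes $1,\dots,j-1$. This raises every $u_i$ by at most $\rho w_j-\sum_{l<j}w_l=\Delta$, even though different outputs have different errors. Hence it multiplies $\Phi$ by at most $e^\Delta$.

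Let $Z^*$ be the subset just before the first one with $\Phi>1$. Then $e^{-\Delta}\le\Phi(Z^*)\le1$. The probability that exactly one output in $X$ fires is
$$\frac{\Phi(Z^*)}{\prod_{i\in X}(1+e^{u_i(Z^*)})}\ \ge\ \Phi(Z^*)e^{-\Phi(Z^*)}\ \ge\ e^{-\Delta-1}.\qquad∎$$

**Lemma 3.6 (Convergence from Any Configuration).** *From any configuration, a settled configuration is reached within $9$ steps with probability at least $p=4^{-9}2^{-m}e^{-\Delta-1}$.*

*Proof.* We describe a sufficient event. Require that no rule is violated and that $a_s$ fires at times $1,\dots,6$.

By rule 3, $Z^t=\emptyset$ for $2\le t\le7$. By rules 4 and 5, $Y^3\subseteq X$, and $Y^{t+1}\in\{Y^t,\emptyset\}$ for $3\le t\le7$. If $|Y^3|\ge2$, then $a_c^4=1$ and $Y^5=\emptyset$. So in every case $|Y^5|\le1$, and $a_c^6=0$. The configuration at time $6$ is therefore settled unless $Y^6=\emptyset$ and $X\ne\emptyset$.

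In that remaining case, $Y^7=Y^8=\emptyset$ and $a_c^7=a_c^8=a_c^9=0$. The values $a_s^7,a_s^8,a_s^9$ are then fair coins, and we require them to be $0,1,1$. Since $a_s^7=0$, the set $Z^8$ is uniform, and we require $Z^8=Z^*$. Finally, we require $|Y^9\cap X|=1$. Rules 3 and 6 give $Z^9=\emptyset$ and $Y^9\subseteq X$, so the configuration at time $9$ is settled.

Within a step, neurons update independently. The rules hold with probability at least $1/2$ by (2), and any requirement on the coin $a_s$ costs a further factor $1/2$. The requirements on $Z^8$ and $Y^9$ hold with conditional probabilities $2^{-m}$ and at least $e^{-\Delta-1}$. The product of these factors is at least $p$. ∎

### 3.4 Completing the Bounds

*Proof of Theorem 3.2.* Apply Lemma 3.6 to $\lceil p^{-1}\ln(2/\delta)\rceil$ consecutive blocks of $9$ steps. By the Markov property, a settled configuration is reached except with probability $\delta/2$. Now apply Lemma 3.4. ∎

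## 4 Robust WTA Lower Bounds

Throughout this section, "WTA" means $\mathrm{WTA}(n,t_c,t_s,\delta)$ with $\delta\le1/2$ and $t_s\ge12t_c$. We assume $\alpha\ge1$, adding an isolated neuron if necessary. Auxiliary neurons may be excitatory or inhibitory, and may connect to each other.

**Theorem 4.1 (Lower Bound for $\rho\ge2$).** *Every SNN that solves WTA $2$-robustly satisfies*
$$n\le2^\alpha(1+16\alpha t_c).$$

**Theorem 4.2 (Lower Bound for Small Errors).** *Let $0<\varepsilon\le1$ and $n\ge2^{(\alpha+1)^2+2}$. Every simple SNN that solves WTA $(1+\varepsilon)$-robustly satisfies*
$$t_c\ge\min\left\{\frac18\,t_s^{\varepsilon/(5\cdot2^\alpha)},\ \frac{\varepsilon n}{32\alpha2^\alpha}\right\}.$$

**Proof Outline.**

1. Every nonempty input has a winner that can persist for a long time. The same winner can persist under every perturbation (Section 4.1).
2. A winner must stop firing when its input is removed. For most outputs, a perturbation hides this removal from the auxiliary neurons. The synapse from $x_k$ to $y_k$ must therefore be strong, both absolutely and relative to the self-loop (Section 4.2).
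3. When $\rho=2$, doubling this synapse lets a silent output imitate a firing one. The auxiliary neurons must then record who the winner is (Section 4.3).
4. When $\rho$ is close to $1$, a small relative change in this synapse makes an output nearly deterministic, so that ties cannot be broken (Section 4.4).

### 4.1 Rigidity of Winners

Fix a network, an input $X$ and an index $i$. For $B,B'\subseteq A$, define
$$Q(B,B')=\Pr\big[Y^1=\{i\},\,A^1=B'\ \big|\ Y^0=\{i\},\,A^0=B\big].$$
By independence, $Q(B,B')=r(B)P(B,B')$. Here $r(B)$ is the probability that the output remains $\{i\}$, and $P(B,\cdot)$ is the product distribution of the next auxiliary state.

For a distribution $\nu$ on subsets of $A$, let $\sigma_\nu(t)=\nu Q^t\mathbf 1$. This is the probability that $Y^0=\dots=Y^t$ when $Y^0=\{i\}$ and $A^0\sim\nu$.

All entries of $Q$ are positive. By the Perron–Frobenius theorem, its spectral radius $\lambda$ has a left eigenvector $\mu$ that is a probability distribution. Thus
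$$\sigma_\mu(t)=\lambda^t,\qquad \lambda=\sum_B\mu(B)r(B). \tag{3}$$

Every interval $[t,t+t_s]$ with $0\le t\le t_c$ contains $[t_c,t_s]$. So a network that solves WTA has a valid, constant output on $[t_c,t_s]$ with probability at least $1/2$, from any initial distribution. For such a network and every $\nu$, it follows that
$$\sigma_\nu(t_c)-\sigma_\nu(t_s)\le\tfrac12, \tag{4}$$
$$\sigma_\nu(t_c)\le\tfrac12\quad\text{if }i\notin X. \tag{5}$$

**Definition 4.3 (Persistent Winner).** The index $i$ is *persistent* for $X$ if $\lambda>e^{-3/t_s}$. In that case $1-\lambda<3/t_s\le1/4$.

**Lemma 4.4 (Persistent Winners Exist).** *If a network solves WTA and $X\ne\emptyset$, then some $i\in X$ is persistent for $X$.*

*Proof.* Let $T=t_s-t_c$. Conditioning on the configuration at time $t_c$, we find a configuration with output $\{i\}\subseteq X$ from which the output stays fixed for $T$ steps with probability at least $1/2$. Fix this $i$, and call $\nu$ *good* if $\sigma_\nu(T)\ge1/4$. We have just found a good point mass $\nu_0$.

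Let $\nu$ be good. The five ratios
$$\sigma_\nu(s+t_c)/\sigma_\nu(s),\qquad s\in\{T-5t_c,\,T-4t_c,\dots,T-t_c\},$$
have product at least $1/4>(3/4)^5$. Choose an $s$ whose ratio is at least $3/4$, and let $\nu'=\nu Q^s/\sigma_\nu(s)$. Then $\sigma_{\nu'}(t_c)\ge3/4$, so (4) gives $\sigma_{\nu'}(T)\ge\sigma_{\nu'}(t_s)\ge1/4$. Hence $\nu'$ is good. Moreover, $\nu Q^s\ge\nu'/4$ entrywise, and $s\ge t_s-6t_c\ge t_s/2$.

Iterating from $\nu_0$ gives times $t_j\ge jt_s/2$ with $\sigma_{\nu_0}(t_j)\ge4^{-j}\ge16^{-t_j/t_s}$. Since $\lambda=\lim_t\|Q^t\|_\infty^{1/t}$, we get $\lambda\ge16^{-1/t_s}>e^{-3/t_s}$. ∎

**Lemma 4.5 (Rigidity).** *Suppose that $\mathcal N$ solves WTA $\rho$-robustly. If $i$ is persistent for $X$ in $\mathcal N$, then it is persistent for $X$ in every $\rho$-perturbation of $\mathcal N$.*

*Proof.* By (3) and (4), every perturbation has $\lambda^{t_c}-\lambda^{t_s}\le1/2$. If $\lambda=e^{-3/t_s}$, the left side would be at least $e^{-1/4}-e^{-3}>1/2$. So no perturbation has this value of $\lambda$.

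The spectral radius is a continuous function of the perturbation factors, which range over a connected cube. It exceeds $e^{-3/t_s}$ at one point of the cube, and therefore at all points. ∎

### 4.2 Most Input Synapses Are Strong

We first quantify how differently a wrong winner and a persistent winner must be driven.

**Lemma 4.6 (Rejecting a Wrong Winner).** *Let $k$ be persistent for $X$ in $\mathcal N$. Let $\mathcal N'$ have the same neurons and solve WTA, let $k\notin X'$, and let $g\ge0$. Suppose that, for output $\{k\}$ and every auxiliary state $B$, replacing $(\mathcal N,X)$ by $(\mathcal N',X')$*

- *lowers the potential of $y_k$ by at most $g$,*
- *raises the potential of no other output, and*
- *changes the firing probabilities of the auxiliary neurons by a total of at most $1/(8t_c)$ in absolute value.*

*Then $g\ge\ln(t_s/(8t_c))$.*

*Proof.* Let $Q,r,P,\mu,\lambda$ refer to $(\mathcal N,X,k)$, and let $Q',r',P'$ refer to $(\mathcal N',X',k)$.

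Fix $B$. Write $r(B)=f(u)q$, where $u$ is the potential of $y_k$ and $q$ is the probability that all other outputs stay silent. Both $r(B)$ and $r'(B)$ are at least $f(u-g)q$. Since $1-f(u-g)\le e^g(1-f(u))$,
$$1-f(u-g)q=(1-q)+q\,(1-f(u-g))\le e^g(1-r(B)).$$
The product distributions $P(B,\cdot)$ and $P'(B,\cdot)$ have total variation distance at most $1/(8t_c)$. So row $B$ of the entrywise minimum $R=\min(Q,Q')$ sums to at least
$$1-e^g(1-r(B))-\frac1{8t_c}.$$

Also $\mu R^t\le\mu Q^t\le\mu$ entrywise. Using (3), for every $t$,
$$\mu R^t\mathbf 1-\mu R^{t+1}\mathbf 1\le e^g(1-\lambda)+\frac1{8t_c}\le\frac{3e^g}{t_s}+\frac1{8t_c}.$$
Summing over $t<t_c$ and applying (5) to $\mathcal N'$ gives
$$\frac12\ge\mu(Q')^{t_c}\mathbf 1\ge\mu R^{t_c}\mathbf 1\ge\frac78-\frac{3e^gt_c}{t_s}.$$
This rearranges to the claim. ∎

Now let $\mathcal N$ solve WTA $\rho$-robustly, with $\rho>1$. Start from the input $[n]$ and repeatedly remove a persistent winner, using Lemma 4.4. After renumbering the input–output pairs, we may assume that
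$$k\text{ is persistent for }[k]=\{1,\dots,k\},\quad\text{for every }k\in[n]. \tag{6}$$

For a non-input neuron $v$, write
$$L_v(k)=\sum_{j\le k}w(x_j,v),\qquad \varphi_v(B)=\sum_{a\in B}w(a,v)-b(v).$$
Call $k$ *strong* if
$$w(x_k,y_k)\ge(\rho-1)\,w(y_k,y_k)+\ln\frac{t_s}{8t_c}.$$
The logarithm is positive, since $t_s\ge12t_c$.

**Lemma 4.7 (Strong Input Synapses).** *At most $\frac{8\rho}{\rho-1}\alpha2^\alpha t_c$ indices are not strong.*

*Proof.* For each $k$, we switch off $x_k$ and use a perturbation to make up for its loss as far as possible.

**Step 1: The compensating perturbation.** For $v\in A\cup\{y_k\}$, let
$$D_v(k)=L_v(k-1)+w(y_k,v),\qquad M_v(k)=D_v(k)+w(x_k,v),$$
$$M'_v(k)=\min\{M_v(k),\ \rho D_v(k)\}.$$
Multiply the weights from $x_1,\dots,x_{k-1},y_k$ into $v$ by $M'_v(k)/D_v(k)\in[1,\rho]$. If $D_v(k)=0$, leave them alone. Call the resulting perturbation $\mathcal N_k$.

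With output $\{k\}$ and auxiliary state $B$, the potential of $v$ is $M_v(k)+\varphi_v(B)$ in $(\mathcal N,[k])$. It is $M'_v(k)+\varphi_v(B)$ in $(\mathcal N_k,[k-1])$. The other outputs keep their weights and lose one input, so their potentials do not rise.

**Step 2: The auxiliary neurons rarely notice.** Let
$$\eta_k=\sum_{a\in A}\sum_{B\subseteq A}\Big(f\big(M_a(k)+\varphi_a(B)\big)-f\big(M'_a(k)+\varphi_a(B)\big)\Big).$$
Fix $a$, and suppose that a number $z$ lies in $N\ge1$ of the open intervals $(M'_a(k),M_a(k))$, $k\in[n]$. Then $z>0$. For each such $k$ we have $D_a(k)<z/\rho$, and so
$$w(x_k,a)=M_a(k)-D_a(k)>z(1-1/\rho).$$
For the largest such $k$, it follows that
$$(N-1)\,z\,(1-1/\rho)\le L_a(k-1)\le D_a(k)<z/\rho.$$
Hence $N<\rho/(\rho-1)$.

Each term of $\eta_k$ is the integral of $f'(z+\varphi_a(B))$ over the corresponding interval. Since $f'\ge0$ and $\int_{\mathbb R}f'=1$, we obtain $\sum_k\eta_k\le\frac{\rho}{\rho-1}\alpha2^\alpha$. So at most $\frac{8\rho}{\rho-1}\alpha2^\alpha t_c$ indices have $\eta_k>1/(8t_c)$.

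**Step 3: Every other index is strong.** If $\eta_k\le1/(8t_c)$, apply Lemma 4.6 to $(\mathcal N,[k])$ and $(\mathcal N_k,[k-1])$, with
$$g=M_{y_k}(k)-M'_{y_k}(k)=\max\{0,\ w(x_k,y_k)-(\rho-1)D_{y_k}(k)\}.$$
It gives $g\ge\ln(t_s/(8t_c))>0$. Since $D_{y_k}(k)\ge w(y_k,y_k)$, the index $k$ is strong. ∎

### 4.3 The Lower Bound for $\rho\ge2$

*Proof of Theorem 4.1.* Take $\rho=2$ and number the pairs as in (6).

For each $k$, consider the perturbation that doubles $w(x_j,y_j)$ for all $j\ne k$ and changes nothing else. By Lemma 4.5, $k$ is still persistent for $[k]$. By (3), some auxiliary state $B_k$ has $r(B_k)\ge\lambda>1/2$ in this perturbation. In that state $y_k$ has positive potential and every other output has negative potential. In terms of the unperturbed weights,
$$L_{y_k}(k)+w(y_k,y_k)+\varphi_{y_k}(B_k)>0, \tag{7}$$
$$L_{y_j}(k)+w(x_j,y_j)+w(y_k,y_j)+\varphi_{y_j}(B_k)<0\quad\text{for all }j<k. \tag{8}$$

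Suppose that $j<k$, that $j$ is strong, and that $B_j=B_k$. We have $L_{y_j}(k)\ge L_{y_j}(j)$, $w(x_j,y_j)\ge w(y_j,y_j)$ and $w(y_k,y_j)\ge0$. So the left side of (8) is at least the left side of (7) for index $j$, a contradiction.

The strong indices therefore have distinct sets $B_k$, and there are at most $2^\alpha$ of them. By Lemma 4.7, there are at most $16\alpha2^\alpha t_c$ other indices. ∎

### 4.4 The Lower Bound for Small Errors

Let $h=\ln(8t_c)$. In a simple SNN with $x_k$ firing, the potential of $y_k$ depends only on its own previous state and on the auxiliary state. Call $y_k$ *frozen* if all these $2^{\alpha+1}$ potentials have absolute value at least $h$.

**Lemma 4.8 (Freezing an Output).** *With all other parameters fixed, the values of $w(x_k,y_k)$ for which $y_k$ is not frozen form a set of measure at most $2^{\alpha+2}h$.*

*Proof.* Each of the $2^{\alpha+1}$ potentials is $w(x_k,y_k)$ plus a constant. Each therefore excludes one interval of length $2h$. ∎

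**Lemma 4.9 (Few Outputs Are Frozen).** *A simple SNN that solves WTA has at most $2^{(\alpha+1)^2}$ frozen outputs.*

*Proof.* The sign of a frozen output's potential is a linear threshold function of $\alpha+1$ Boolean variables. There are at most $2^{N^2}$ threshold functions of $N\ge2$ variables [Mur71]. So if the lemma fails, two frozen outputs $y_j,y_k$ have the same function.

Take $X=\{j,k\}$ and start with both outputs silent. With probability at least $1-2t_ce^{-h}=3/4$, both follow this function for $t_c$ steps. They see the same auxiliary states, so by induction they agree at all times up to $t_c$. A valid output requires them to differ, which contradicts $\delta\le1/2$. ∎

*Proof of Theorem 4.2.* Suppose that $t_c$ is smaller than both terms of the minimum. By Lemma 4.7 with $\rho=1+\varepsilon\le2$ and the second term, more than $n/2$ indices are strong. The first term gives $\varepsilon\ln t_s>5\cdot2^\alpha h$. So each strong $k$ has
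$$\varepsilon\,w(x_k,y_k)\ge\varepsilon(\ln t_s-h)>5\cdot2^\alpha h-h\ge2^{\alpha+2}h.$$

The left side is the length of the interval of permitted values for this weight. By Lemma 4.8, some permitted value freezes $y_k$. These choices concern different outputs and can be made simultaneously. The resulting perturbation has more than $n/2>2^{(\alpha+1)^2}$ frozen outputs, contradicting Lemma 4.9. ∎

### 4.5 Random Errors

In the constructions of [LMP19], and in ours, each input connects only to its own output. For such networks the errors need not be adversarial.

**Theorem 4.10 (Lower Bound for Random Errors).** *Let $\mathcal N$ be a simple SNN with no synapses from inputs to auxiliary neurons. Let $0<\varepsilon\le1$, $n\ge2^{(\alpha+1)^2+2}$ and $t_c\le\frac18t_s^{\varepsilon/(17\cdot2^\alpha)}$. Multiply the weights by independent uniform factors in $[1,1+\varepsilon]$. The resulting network solves WTA with probability at most $e^{-n/8}$.*

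*Proof.* We may assume that some $(1+\varepsilon)$-perturbation $\mathcal N'$ solves WTA. By Lemma 4.4, each $k$ is persistent for $\{k\}$ in $\mathcal N'$. Apply Lemma 4.6 with both networks equal to $\mathcal N'$, and with $X=\{k\}$, $X'=\emptyset$ and $g=w'(x_k,y_k)$. This gives $2w(x_k,y_k)\ge w'(x_k,y_k)\ge\ln t_s-h$. Hence
$$\varepsilon\,w(x_k,y_k)\ge\tfrac12(17\cdot2^\alpha h-h)\ge2^{\alpha+3}h.$$

Condition on all random factors except those on the input synapses. By Lemma 4.8, the outputs are frozen independently, each with probability at least $1/2$. By Hoeffding's inequality, more than $n/4\ge2^{(\alpha+1)^2}$ are frozen except with probability $e^{-n/8}$. Now apply Lemma 4.9. ∎

## 5 Tolerating Any Imprecision With More Neurons

We now match Theorem 4.1 up to a constant factor, for every $\rho$. The construction never asks a neuron to distinguish one excitatory spike from two.

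### 5.1 Network Definition

**Lemma 5.1 (Robust Gates).** *Let $E$ be a set of excitatory neurons and $I$ a set of inhibitory neurons. For any $\rho\ge1$ and $\gamma>0$, either rule below can be enforced in all $\rho$-perturbations by potentials of absolute value at least $\gamma$.*

1. *Fire if and only if some neuron of $E$, and no neuron of $I$, just fired.*
2. *Fire if and only if no neuron of $I$ just fired.*

*Proof.* For the first rule, use bias $\gamma$, weight $2\gamma$ from each neuron of $E$, and weight $-2\rho\gamma|E|$ from each neuron of $I$. One inhibitory spike then cancels all possible excitation. For the second, use bias $-\gamma$ and weight $-2\gamma$ from each neuron of $I$. ∎

A *doubled* neuron is a pair of neurons with the same rule, one excitatory and one inhibitory. Other gates read whichever copy has the sign they need. When the rules are obeyed, the copies agree from time $1$ on.

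Let $n\ge2$ and $d=\lceil\log n\rceil$. Give the outputs distinct *names* $S_1,\dots,S_n\subseteq\{0,\dots,d-1\}$.

**Definition 5.2 (Countdown WTA Network).** The simple SNN $\mathcal C$ consists of the following gates, where $0\le s<d$. Each condition refers to the previous time step.

- **Clock** $c_0,\dots,c_{3d-1}$ (doubled). Neuron $c_0$ fires iff none of $c_0,\dots,c_{3d-2}$ fired. For $j\ge1$, $c_j$ fires iff $c_{j-1}$ fired.
- **Probes** $g_s$ (excitatory). Neuron $g_s$ fires iff some $y_i$ with $s\in S_i$ fired and no clock neuron other than $c_{3s}$ fired.
- **Reset** $a_o,a_r$ (inhibitory). Neuron $a_o$ fires iff some output fired. Neuron $a_r$ fires iff $a_o$ did not.
- **Latches** $\ell_s$ (doubled). Neuron $\ell_s$ fires iff $g_s$ or $\ell_s$ fired and $a_r$ did not.
- **Outputs.** Neuron $y_i$ fires iff $x_i$ fired and no $\ell_s$ with $s\notin S_i$ fired.

The clock visits the positions $s$ in turn. If some firing output has $s$ in its name, latch $s$ is set and silences the outputs that do not. The latches are cleared when all outputs are silent.

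**Theorem 5.3 (Countdown WTA).** *Let $\rho\ge1$, $t_c=6d+14$ and $\gamma=\ln\big((n+9d+2)(t_c+t_s)/\delta\big)$. Then $\mathcal C$ has $9d+2$ auxiliary neurons and solves $\mathrm{WTA}(n,t_c,t_s,\delta)$ $\rho$-robustly.*

### 5.2 Convergence in $O(\log n)$ Steps

*Proof of Theorem 5.3.* With probability at least $1-\delta$, all gates obey their rules for $t_c+t_s$ steps. It therefore suffices to analyze the deterministic execution. If $X=\emptyset$, all outputs are silent from time $1$, so assume $X\ne\emptyset$.

Let $\Lambda^t=\{s:\ell_s^t=1\}$. For $t\ge1$,
$$Y^{t+1}=\{i\in X:\Lambda^t\subseteq S_i\}. \tag{9}$$
Call $\Lambda^t$ *feasible* if this set is nonempty.

**Step 1: The clock stabilizes.** If $c_0$ is silent at times $2,\dots,3d$, then $c_0,\dots,c_{3d-2}$ are all silent at time $3d$. So $c_0$ fires at some time $t_0\in[2,3d+1]$. At that time no other clock neuron fires, and afterwards a single spike circulates with period $3d$. From time $t_0+1$ on, at most one probe fires at a time, and probe spikes are at least three steps apart.

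**Step 2: Feasibility is preserved.** Let $t\ge t_0+3$, and suppose that $\Lambda^t$ is feasible. If no probe fires at time $t$, then $\Lambda^{t+1}\subseteq\Lambda^t$, so $\Lambda^{t+1}$ is feasible.

If $g_s$ fires at time $t$, then no probe fired at times $t-2$ or $t-1$, so $\Lambda^t\subseteq\Lambda^{t-2}$. Also, some $i\in Y^{t-1}$ has $s\in S_i$. By (9), $i\in X$ and $\Lambda^{t-2}\subseteq S_i$. Thus $\Lambda^{t+1}\subseteq\Lambda^t\cup\{s\}\subseteq S_i$, and $\Lambda^{t+1}$ is again feasible.

**Step 3: Resets stop.** If $\Lambda^{t_0+3}$ is infeasible, then $Y^{t_0+4}=\emptyset$. Hence $a_r$ fires at time $t_0+6$, and $\Lambda^{t_0+7}=\emptyset$, which is feasible. By Step 2, in either case $\Lambda^t$ is feasible for all $t\ge t_0+7$.

It follows that $a_r$ is silent from time $t_0+10$, and from then on $\Lambda^t$ can only grow. So from time $t_1=t_0+11$, the set $Y^t\subseteq X$ is nonempty and can only shrink.

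**Step 4: One output remains.** For each $s$, the clock neuron $c_{3s}$ fires at some time $t\in[t_1,t_1+3d-1]$. Either no $i\in Y^t$ has $s\in S_i$, or $s\in\Lambda^{t+2}$ and every $i\in Y^{t+3}$ has $s\in S_i$.

So at time $t_1+3d+2\le6d+14$, all firing outputs have the same name. Exactly one output fires at that time, and by Step 3 the output never changes again. ∎

### 5.3 Completing the Analysis

*Proof of Theorem 1.1.* The first row follows from Theorems 3.2 and 4.3 of [LMP19]. For the other rows, note that $t_s\ge12t_c$ when $n$ is large.

Let $1<\rho<2$. In Theorem 3.2 above we have $W=O(\log n)$. Take $m=\lceil\log_\beta(1+W)\rceil$, so that $\Delta\le1$. The network has $\log\log n/\log\beta+O(1)$ auxiliary neurons. Since $\beta>3/2$, its convergence time is $O((\log n)^{1/\log\beta})=O(\log^{1.71}n)$.

For the lower bound, let $\varepsilon=\rho-1$. If $n<2^{(\alpha+1)^2+2}$, then $\alpha=\Omega(\sqrt{\log n})$ and we are done. Otherwise Theorem 4.2 applies, and its second term is $n^{1-o(1)}>t_c$. Therefore $2^\alpha\ge\varepsilon\ln n/(5\ln(8t_c))$, which gives
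$$\alpha\ge\log\log n-\log\log\log n-O(1).$$

Finally, let $\rho\ge2$. The upper bound is Theorem 5.3. Every $\rho$-robust network is $2$-robust, so if $\alpha\le\log n$, Theorem 4.1 gives $2^\alpha\ge n/(17t_c\log n)$. Hence $\alpha\ge\log n-O(\log\log n)$. ∎

## 6 Discussion and Future Work

A small, simple WTA network needs strong input synapses to reject wrong winners. It also needs potentials near zero to break ties. With exact weights, cancellation provides both. Without them, the network must be able to search for the point of cancellation, which costs $\Theta(\log\log n)$ neurons. At $\rho=2$, a self-loop can no longer serve as the memory of who has won, and the auxiliary neurons must store the winner's identity.

Several questions remain open.

- **Leading constants.** Is $1/\log(1+1/\rho)$ the correct constant for $1<\rho<2$? Do $(1+o(1))\log n$ auxiliary neurons suffice for $\rho\ge2$?
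- **General networks below the threshold.** Theorem 4.2 uses simplicity only in Section 4.4. We do not know whether lateral connections allow $o(\log\log n)$ auxiliary neurons when $1<\rho<2$. The exponential jump at $\rho=2$ holds either way.
- **Very long stability.** For $1<\rho<2$, polylogarithmic $t_c$ and $t_s\to\infty$, our bounds on the size of a simple network are $\Omega(\sqrt{\log n})$ and $O(\log n)$.
- **Imprecise biases.** Our lower bounds remain valid if biases are also perturbed. Our construction for $\rho$ close to $2$ needs accurate biases, so the threshold might move.
- **Weaker stability requirements.** Lemma 4.5 uses the fact that, under Definition 2.1, losing a winner between times $t_c$ and $t_s$ is a failure from every initial configuration. It would be interesting to know what changes if a few late re-elections are allowed.
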